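# Nonparametric Effects for Incomplete Multivariate Data: A Short Proof of the Asymptotic Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal outcomes with several components are often recorded under two treatments, with some subjects observed under both and some values missing. Cui and Harrar showed that the rank estimator of the Wilcoxon–Mann–Whitney effects for such data is asymptotically linear and normal, and that its covariance matrix can be estimated consistently in $L_2$. We give a short, self-contained proof of these results for arbitrary missing patterns. The terms of the estimator that involve a given subject add up to that subject's rank score, apart from a constant and one small term. The Efron–Stein inequality therefore reduces the linearization to an elementary bound on the rank scores, and the same bound gives consistency of the covariance estimator. No degenerate U-statistic has to be analyzed, and complete and incomplete cases are treated together. The error bounds are explicit and hold for all sample sizes.

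*Keywords:* Multivariate two-sample problem; Nonparametric effect size; Missing data; Placements; Efron–Stein inequality

## 1. Introduction

Clinical and behavioural studies often compare two treatments on several ordinal scales at once. Differences of means are hard to interpret on such scales, so the treatments are usually compared through the probability that a response under one exceeds an independent response under the other. The estimator of this probability is a simple function of ranks. Its distribution theory needs more care when some subjects contribute to both samples and others to only one, possibly in a different way for each variable.

For two independent univariate samples, the theory was developed by Brunner and Munzel [1]. Brunner et al. [2] treated independent multivariate samples, and Konietschke et al. [3] treated univariate matched pairs with missing values. Cui and Harrar [4] combined the last two settings. Their main result is the joint asymptotic normality of the estimated effects (Theorem 4.2 of [4]). It comes with an asymptotic equivalence theorem (Theorem 4.1), the $L_2$-consistency of a rank covariance estimator (Theorem 4.3), and an extension to general missing patterns. Related results for repeated measures were obtained by Rubarth et al. [5] for fixed missing patterns, and by Dobler et al. [6] for identically distributed subjects with random missing patterns.

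The proofs in [4] rest on two estimates, both referred to earlier papers. The first, for which Konietschke and Brunner [7] is cited, says that the remainder after linearization is negligible. The second, taken from [3], says that a *placement*, the empirical distribution function of one sample evaluated at an observation from the other, is close to its population version. The usual route to an estimate of the first kind is the projection method of Hoeffding [8]. The remainder is written as a double sum of a degenerate kernel, pairs from the same subject are set aside, and the terms of the squared sum are classified by their coinciding indices. For dependent samples, see Lee and Dehling [9] and, in much greater generality, Tsyawo [10].

The purpose of this paper is to show that the first estimate is a direct consequence of the second. The whole theory then rests on one bound for the mean of orthogonal variables. We prove all three theorems of [4] in this way, for general missing patterns. Beyond basic probability, only the central limit theorem for bounded independent summands is quoted.

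The ingredients are known. The placement bound is standard (see [3]). The variance inequality is due to Efron and Stein [11] and Steele [12], and we reproduce its usual martingale proof (see Boucheron et al. [13, Section 3.1]). Estimating the variance of a U-statistic from its row and column sums goes back to Sen [14] and was used for Mann–Whitney effects by DeLong et al. [15]. Variance inequalities have also served to linearize other statistics, for example linear rank statistics in Hájek [16] and cross-validation errors in Bayle et al. [17]. The contribution here is their combination through identity (5) below.

Section 2 sets out the model. Section 3 contains the three theorems, with the full proof of asymptotic normality. The Wald-type test is justified in Section 4. Section 5 checks that our covariance estimator agrees with that of [4] for general missing patterns, and Section 6 compares the proofs. The consistency proof for the covariance estimator is in the Appendix.

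## 2. Statistical Model and Hypothesis

There are $n$ independent subjects, two treatment groups $g=1,2$, and a fixed number $d$ of components. Let $S_g^{(l)}\subseteq\{1,\dots,n\}$ be the set of subjects observed on component $l$ in group $g$, and let $m_g^{(l)}=|S_g^{(l)}|\ge1$. As in [4], these sets are non-random. The observations are $X_{gk}^{(l)}$, $k\in S_g^{(l)}$. In the *simple structure* of [4], the sets do not depend on $l$, and $m_g=n_c+n_g$, where $n_c$ subjects are observed in both groups and $n_g$ in group $g$ only. We allow arbitrary sets throughout.

Let $c(x)$ equal $0$, $\frac12$ or $1$ for negative, zero or positive $x$, so that $c(x)+c(-x)=1$. We assume that observations on the same component in the same group have a common marginal distribution, with normalized distribution function

$$F_g^{(l)}(x)=E\,c\big(x-X_{gk}^{(l)}\big),\qquad k\in S_g^{(l)}.$$

Ties are allowed, and the dependence within a subject is arbitrary. The relative effects are

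$$p^{(l)}=\int F_1^{(l)}\,dF_2^{(l)},\qquad \boldsymbol p=(p^{(1)},\dots,p^{(d)})^\top .$$

Thus $p^{(l)}=E\,c(X_{2k}^{(l)}-X_{1j}^{(l)})$ whenever $j\ne k$, and $\int F_2^{(l)}dF_1^{(l)}=1-p^{(l)}$. The hypothesis of interest is $H_0:\boldsymbol p=\frac12\mathbf 1_d$.

**Assumption 2.1.** $n\to\infty$, and $n/m_g^{(l)}\le N_0<\infty$ for all $g$ and $l$.

This is Assumption 6.1 of [4], which reduces to Assumption 3.1 there under the simple structure. For a real random variable $T$, we write $\|T\|=(ET^2)^{1/2}$.

## 3. Asymptotic Theory

### 3.1. Effect Size Estimator

The superscript $(l)$ is dropped when only one component is involved. Put $w_{gk}=1/m_g$ for $k\in S_g$ and $w_{gk}=0$ otherwise, so that

$$\sum_k w_{gk}=1,\qquad \sum_k w_{gk}^2=\frac1{m_g}.\tag{1}$$

A term with zero weight is read as zero. The empirical distribution functions are $\widehat F_g(x)=\sum_j w_{gj}\,c(x-X_{gj})$, and the estimator of [4] is

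$$\widehat p=\int\widehat F_1\,d\widehat F_2=\sum_{i=1}^n\sum_{j=1}^n w_{1i}w_{2j}\,c(X_{2j}-X_{1i}).\tag{2}$$

Every comparison in (2) with $i\ne j$ has mean $p$. Only the diagonal contributes to the bias, so by the Cauchy–Schwarz inequality

$$|E\widehat p-p|\le\sum_k w_{1k}w_{2k}\le (m_1m_2)^{-1/2}.\tag{3}$$

Define the *score* of subject $k$ and its observable version, the *rank score*, by

$$\xi_k=w_{2k}F_1(X_{2k})-w_{1k}F_2(X_{1k}),\qquad
\widehat\xi_k=w_{2k}\widehat F_1(X_{2k})-w_{1k}\widehat F_2(X_{1k}).$$

The next proposition is the only estimate about ranks that we need.

**Proposition 3.1.** *For every $k$,*

$$\|\widehat\xi_k-\xi_k\|\le \frac{w_{2k}}{\sqrt{m_1}}+\frac{w_{1k}}{\sqrt{m_2}}.$$

*Proof.* For $k\in S_2$, write

$$\widehat F_1(X_{2k})-F_1(X_{2k})=\sum_{j\in S_1}w_{1j}D_j,\qquad D_j=c(X_{2k}-X_{1j})-F_1(X_{2k}).$$

Of two distinct indices $i,j$, at least one, say $j$, differs from $k$. Given all subjects other than $j$, the variable $D_i$ is fixed and $D_j$ has mean zero. Hence $ED_iD_j=0$. Since $|D_j|\le1$, (1) gives $\|\widehat F_1(X_{2k})-F_1(X_{2k})\|^2\le1/m_1$. The same holds with the groups interchanged, and the triangle inequality completes the proof. ∎

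### 3.2. Asymptotic Distribution

The scores of different subjects are independent, and $E\xi_k=w_{2k}p-w_{1k}(1-p)$. Their centered sum

$$U=\sum_{k=1}^n(\xi_k-E\xi_k)=\sum_{k=1}^n\xi_k+1-2p$$

is the linear statistic in equation (5) and Section 6 of [4].

We use the Efron–Stein inequality in the following form. *If $T,T_1,\dots,T_n$ are bounded functions of the data and $T-T_k$ does not involve subject $k$, then*

$$\operatorname{Var}T\le\sum_{k=1}^n\|T_k\|^2.\tag{4}$$

To prove it, let $E_k$ denote conditional expectation given the first $k$ subjects, with $E_0=E$. The operators $\Delta_k=E_k-E_{k-1}$ are mutually orthogonal projections in $L_2$, and $T-ET=\sum_k\Delta_kT$. Independence gives $\Delta_k(T-T_k)=0$. Hence $\operatorname{Var}T=\sum_k\|\Delta_kT_k\|^2\le\sum_k\|T_k\|^2$.

**Theorem 3.1.** *For each component and all sample sizes,*

$$E(\widehat p-p-U)^2\le\frac{10}{m_1m_2}.$$

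*In particular, under Assumption 2.1,*

$$\sum_{l=1}^dE\big[\sqrt n(\widehat p^{(l)}-p^{(l)})-\sqrt n\,U^{(l)}\big]^2\le\frac{10\,dN_0^2}{n}\to0.$$

*Proof.* Subject $k$ enters the double sum (2) only through the column $j=k$ and the row $i=k$. These share the term $\delta_k=w_{1k}w_{2k}\,c(X_{2k}-X_{1k})$, so together they contribute

$$w_{2k}\widehat F_1(X_{2k})+w_{1k}\big[1-\widehat F_2(X_{1k})\big]-\delta_k=\widehat\xi_k+w_{1k}-\delta_k.\tag{5}$$

Subject $k$ enters $U$ only through $\xi_k$, and $w_{1k}$ is a constant. Therefore (4) applies with

$$T=\widehat p-p-U,\qquad T_k=\widehat\xi_k-\xi_k-\delta_k.$$

By Proposition 3.1 and $0\le\delta_k\le w_{1k}w_{2k}$,

$$\operatorname{Var}T\le3\sum_{k=1}^n\Big(\frac{w_{2k}^2}{m_1}+\frac{w_{1k}^2}{m_2}+w_{1k}^2w_{2k}^2\Big)\le\frac9{m_1m_2},$$

where the last step uses (1). Finally, $(ET)^2\le1/(m_1m_2)$ by (3). ∎

Collect the $d$ components in vectors $\widehat{\boldsymbol p}$, $\boldsymbol U$ and $\boldsymbol\xi_k$, and put

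$$\boldsymbol V=\operatorname{Cov}(\sqrt n\,\boldsymbol U)=n\sum_{k=1}^n\operatorname{Cov}(\boldsymbol\xi_k).\tag{6}$$

This matrix depends on $n$ and need not converge. The following condition is Assumption 4.1 of [4].

**Assumption 3.1.** The eigenvalues of $\boldsymbol V$ are bounded below by a constant $\lambda_0>0$.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, $\sqrt n(\widehat{\boldsymbol p}-\boldsymbol p)$ is asymptotically normal with mean $\boldsymbol 0$ and covariance matrix $\boldsymbol V$, that is,*

$$\sqrt n\,\boldsymbol V^{-1/2}(\widehat{\boldsymbol p}-\boldsymbol p)\xrightarrow{\;\mathcal D\;}N_d(\boldsymbol 0,\boldsymbol I_d).$$

*If Assumption 3.1 is replaced by $\boldsymbol V\to\boldsymbol V_0$, where $\boldsymbol V_0$ may be singular, then $\sqrt n(\widehat{\boldsymbol p}-\boldsymbol p)\xrightarrow{\mathcal D}N_d(\boldsymbol 0,\boldsymbol V_0)$.*

*Proof.* We use the bounded case of the Lindeberg–Feller theorem (van der Vaart [18, Proposition 2.27]). It states that the row sums of an array of independent centered random vectors converge in distribution to $N_d(\boldsymbol 0,\boldsymbol\Sigma)$ if the summands are bounded by constants $\varepsilon_n\to0$ and the sum of their covariance matrices tends to $\boldsymbol\Sigma$.

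Each $\xi_k^{(l)}$ is a difference of two numbers in $[0,N_0/n]$. The independent vectors $\sqrt n\,\boldsymbol V^{-1/2}(\boldsymbol\xi_k-E\boldsymbol\xi_k)$ therefore have length at most $2N_0\sqrt{d/(\lambda_0n)}$. By (6), their covariance matrices add up to $\boldsymbol I_d$. Hence $\sqrt n\,\boldsymbol V^{-1/2}\boldsymbol U\xrightarrow{\mathcal D}N_d(\boldsymbol 0,\boldsymbol I_d)$. Since $\boldsymbol V^{-1/2}$ has operator norm at most $\lambda_0^{-1/2}$, Theorem 3.1 allows $\boldsymbol U$ to be replaced by $\widehat{\boldsymbol p}-\boldsymbol p$. For the second statement, use the same argument without the factor $\boldsymbol V^{-1/2}$. ∎

These bounds also give Proposition 4.1 of [4]. Asymptotic unbiasedness is (3). Under Assumption 2.1, both $E(\widehat p-p-U)^2\le10N_0^2/n^2$ and $EU^4\le3n^2(2N_0/n)^4$ are summable in $n$, so $\widehat{\boldsymbol p}\to\boldsymbol p$ almost surely.

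### 3.3. Estimation of the Asymptotic Covariance Matrix

A subject with data on component $l$ has one of three *types* on that component: observed in both groups, in group 1 only, or in group 2 only. The mean $E\xi_k^{(l)}$ depends on $k$ only through this type.

Fix two components $l$ and $r$, possibly equal. Sort the subjects that have data on both according to their pair of types. This gives at most nine *cells* $G$. Any other subject has $\xi_k^{(l)}=0$ or $\xi_k^{(r)}=0$, so the $(l,r)$ entry of (6) is

$$v^{(l,r)}=n\sum_G\sum_{k\in G}\operatorname{Cov}\big(\xi_k^{(l)},\xi_k^{(r)}\big).\tag{7}$$

Let $\widehat{\boldsymbol V}$ be the matrix with entries

$$\widehat v^{(l,r)}=n\sum_{G:\,|G|\ge2}\frac{|G|}{|G|-1}\sum_{k\in G}\big(\widehat\xi_k^{(l)}-\widehat\mu_G^{(l)}\big)\big(\widehat\xi_k^{(r)}-\widehat\mu_G^{(r)}\big).\tag{8}$$

Here $\widehat\mu_G^{(l)}$ is the average of the rank scores $\widehat\xi_j^{(l)}$, taken either over $G$ or over all subjects whose type on component $l$ is that of $G$. Our result holds for both choices. Cells with one subject, for which a sample covariance is undefined, are omitted.

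To express (8) in ranks, let $B_{gk}$ be the overall mid-rank of $X_{gk}$ minus its mid-rank within group $g$, with $B_{gk}=0$ for a missing value. Then

$$\widehat\xi_k=\frac{B_{2k}-B_{1k}}{m_1m_2}.$$

Under the simple structure, the cells are the complete cases and the two sets of incomplete cases, and the two centerings coincide. Their contributions to (8) are exactly the matrices $\widehat{\boldsymbol V}_c$, $\widehat{\boldsymbol V}_1$ and $\widehat{\boldsymbol V}_2$ of [4].

**Theorem 3.3.** *Under Assumption 2.1, for all $l$ and $r$,*

$$\|\widehat v^{(l,r)}-v^{(l,r)}\|\le\frac{288\,N_0^{5/2}}{\sqrt n}.$$

*Consequently $E\sum_{l,r}(\widehat v^{(l,r)}-v^{(l,r)})^2=O(1/n)$, and $\widehat{\boldsymbol V}$ is $L_2$-consistent.*

*Proof.* See the Appendix. ∎

## 4. Test Statistics

The Wald-type statistic of [4] is

$$Q_n=n\big(\widehat{\boldsymbol p}-\tfrac12\mathbf 1_d\big)^\top\widehat{\boldsymbol V}^{-1}\big(\widehat{\boldsymbol p}-\tfrac12\mathbf 1_d\big)=\boldsymbol W^\top\boldsymbol M^{-1}\boldsymbol W,$$

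where $\boldsymbol W=\sqrt n\,\boldsymbol V^{-1/2}(\widehat{\boldsymbol p}-\frac12\mathbf 1_d)$ and $\boldsymbol M=\boldsymbol V^{-1/2}\widehat{\boldsymbol V}\boldsymbol V^{-1/2}$. Suppose that Assumptions 2.1 and 3.1 hold. By Theorem 3.3, $\boldsymbol M\to\boldsymbol I_d$ in probability, so the inverses exist with probability tending to one. Under $H_0$, Theorem 3.2 gives $\boldsymbol W\xrightarrow{\mathcal D}N_d(\boldsymbol 0,\boldsymbol I_d)$, and Slutsky's theorem yields $Q_n\xrightarrow{\mathcal D}\chi^2_d$.

The ANOVA-type statistic of [4] is built from the same $\widehat{\boldsymbol p}$ and $\widehat{\boldsymbol V}$. Its $F$ reference distribution is proposed there as an approximation, and we make no claim about its accuracy.

## 5. General Missing Pattern

Nothing in Section 3 restricts the sets $S_g^{(l)}$, so general missing patterns need no further argument. It remains to match the notation. In the symbols of [4, Section 6], the score $\xi_k^{(l)}$ equals

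$$\frac{Z_k^{(c)(l)}}{n_c^{(l)}},\qquad-\frac{Y_{1k}^{(i)(l)}}{m_1^{(l)}},\qquad\frac{Y_{2k}^{(i)(l)}}{m_2^{(l)}}$$

for the three types, respectively. The terms $C_1,\dots,C_9$ of that section, with their signs and coefficients, are thus the nine cell sums in (7). Their estimators in the Appendix of [4] are the cell sums in (8). The averages in those formulas can be read as cell means or as type means, and Theorem 3.3 covers both readings.

## 6. Discussion

The proof of asymptotic normality consists of Proposition 3.1, the bias bound (3), inequality (4), identity (5) and the classical central limit theorem. A proof by Hoeffding's decomposition is also elementary, but it requires two moment calculations: one for the degenerate double sum and, for the covariance estimator, one for the placements. Identity (5) makes the first unnecessary. No kernel is decomposed, no double sum is squared, and the dependence between the samples costs only the diagonal terms $\delta_k$. The Glivenko–Cantelli theorems used for covariance estimation in [6] are not needed either.

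The conclusions are somewhat stronger than those of [4]. Theorem 3.1 needs no condition on the sample sizes. Theorem 3.3 has an explicit rate and does not use Assumption 3.1. Only the marginal distributions have to agree across subjects. Small cells also need no separate treatment. By comparison, the final bound for the complete cases in the Appendix of [4] is $\{n/(n_c-1)\}^2\,O(1/m_1+1/m_2)$, which as written tends to zero only when $n_c/\sqrt n\to\infty$.

Cui and Harrar [4] suggest studying other weighting schemes. The proof of Theorem 3.1 uses the weights only through (1). It therefore holds unchanged for any non-random, nonnegative weights that sum to one on $S_g$, with $m_g$ defined as $1/\sum_kw_{gk}^2$. Weights estimated from the data would need a further argument.

## Appendix

### Proof of Theorem 3.3

Let $m=\min_{g,l}m_g^{(l)}$ and fix a cell $G$ of size $e$. Then $e\le n\le N_0m$ and $N_0\ge1$. The rescaled scores $x_k=m\xi_k^{(l)}$ and $\widehat x_k=m\widehat\xi_k^{(l)}$ lie in $[-1,1]$, and Proposition 3.1 gives

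$$\|\widehat x_k-x_k\|\le\frac{2}{\sqrt m}\le2\sqrt{N_0/e}.$$

Put $a_k=x_k-Ex_k$ and $\widehat a_k=\widehat x_k-m\widehat\mu_G^{(l)}$. Define $b_k$ and $\widehat b_k$ in the same way from component $r$. All four variables are bounded by $2$ in absolute value.

Let $H\supseteq G$ be the set over which $\widehat\mu_G^{(l)}$ is averaged. Since $Ex_j$ is constant on $H$, for $k\in G$ we have

$$\widehat a_k-a_k=(\widehat x_k-x_k)-\frac1{|H|}\sum_{j\in H}(\widehat x_j-x_j)-\frac1{|H|}\sum_{j\in H}a_j.$$

The last term is an average of at least $e$ independent centered variables with variances at most $1$, so its norm is at most $e^{-1/2}$. Hence $\|\widehat a_k-a_k\|\le5\sqrt{N_0/e}$, and the same bound holds for $\widehat b_k-b_k$. It follows that

$$\|\widehat a_k\widehat b_k-a_kb_k\|\le2\|\widehat a_k-a_k\|+2\|\widehat b_k-b_k\|\le20\sqrt{N_0/e}.\tag{9}$$

For $e\ge2$, the contribution of $G$ to $\widehat v^{(l,r)}-v^{(l,r)}$ is $n/m^2$ times

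$$\sum_{k\in G}\big(\widehat a_k\widehat b_k-a_kb_k\big)+\sum_{k\in G}\big(a_kb_k-E[a_kb_k]\big)+\frac1{e-1}\sum_{k\in G}\widehat a_k\widehat b_k.$$

The first sum has norm at most $20\sqrt{N_0e}$, by (9). The second has norm at most $4\sqrt e$, because the products $a_kb_k$ are independent and bounded by $4$. The third term is at most $4e/(e-1)\le8$ in absolute value. The total has norm at most $32\sqrt{N_0n}$. For $e=1$, the corresponding quantity is $-E[a_kb_k]$, which obeys the same bound.

There are at most nine cells, and $n/m^2\le N_0^2/n$. Therefore

$$\|\widehat v^{(l,r)}-v^{(l,r)}\|\le9\cdot\frac{N_0^2}{n}\cdot32\sqrt{N_0n}=\frac{288\,N_0^{5/2}}{\sqrt n}.\qquad∎$$
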